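# Dimension-free minimax bounds in anisotropic multi-index denoising, and the price of linearity

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a fixed dimension $d$, the minimax $L_p$ rates over anisotropic Besov balls are known in the dense and sparse zones. We ask how the risk depends on $d$. Let $1<p<\infty$ and $1\le p_i\le p$. Suppose that the regularities $s_i$ are bounded above and below, and that the parameters stay at a fixed distance from the boundary between the two zones and from the limit of embedding into $L_p$. We prove that the minimax risk then equals the classical rate up to constants independent of $d$, at every noise level $\varepsilon\le1$. The estimator is nonlinear and uses the parameters of the ball.

For $p\ne2$, nonlinearity is necessary even when all $p_i$ equal $p$, a case in which linear estimators have the optimal rate. As $\varepsilon\to0$, they lose a factor of order at least $d^{(s/\pi)\arcsin|1-2/p|}$, where $s=\min_i s_i$. This order is exact when the $s_i$ are equal and larger than 2.

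*Key words and phrases:* anisotropic Besov spaces, curse of dimensionality, minimax lower bounds, sparse zone, linear estimators, Walsh functions.

## 1 Introduction

This paper examines how far the constants in the theorems of Kerkyacharian, Lepski and Picard [7, 8] can be improved. The observation is
$$X_\varepsilon(dt)=f(t)\,dt+\varepsilon W(dt),\qquad t\in\mathcal D=[0,1]^d .$$
The signal has regularity $s_i$ in direction $i$, measured in $L_{p_i}$, and the loss is the $L_p$ norm. Put $1/\bar s=\sum_i1/s_i$ and
$$K=1-\sum_i\frac1{s_i}\Big(\frac1{p_i}-\frac1p\Big),\qquad L=1-\sum_i\frac1{s_i}\Big(\frac1{p_i}-\frac12\Big),\qquad \delta=K-1+\frac2p .$$
When $p_i\le p$ and $\sum_i1/(s_ip_i)<1$, the rates found in [7, 8] are
$$\varepsilon^{2\bar s/(2\bar s+1)}\quad(\delta>0,\text{ dense zone}),\qquad \big(\varepsilon\sqrt{\log \varepsilon^{-1}}\big)^{K/L}\quad(\delta<0,\text{ sparse zone}).$$
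Lepski [10] later removed these two restrictions and obtained optimal adaptation outside some boundary cases.

In these works $d$ is fixed. The constants in the two theorems of [8] are called absolute, but the proofs give no uniformity in $d$. The upper bound sums over $2^d$ sets of directions, and the bias is controlled by adding $d$ directional biases. Such factors matter: for bounded $s_i$ the exponents above are $O(1/d)$, so a power of $d$ in the risk costs a factor at least $d^{cd}$ in the sample size.

The condition $\sum_i1/(s_ip_i)<1$ forces $d<p\max_is_i$. To let $d$ grow, we replace it by the weaker condition $K>0$. We prove two results for $1<p<\infty$.

First, if $p_i\le p$, the $s_i$ are bounded, and $s_i$, $K$, $|\delta|$ are bounded away from zero, then **both minimax bounds hold with constants independent of $d$**. The key is an inequality involving the *average* of the directional biases in place of their sum.

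Second, **linear estimators cannot achieve this when $p\neq2$**. We consider the case most favourable to them, $p_i=p$, where they are classically rate optimal (see [10, Section 1.3]). If all $s_i$ equal $s>2$, the ratio of the linear minimax risk to the minimax risk is, as $\varepsilon\to0$, of exact order
$$d^{\frac s\pi\arcsin|1-\frac2p|}.$$

The closest earlier results with growing $d$ that we know concern Sobolev ellipsoids in $L_2$, where the problem is diagonal in the Fourier basis. See Ingster and Suslina [6] for estimation, and Kühn, Sickel and Ullrich [9] for approximation.

Several of our tools are borrowed. The estimator fits local integrals under a smoothness constraint, as in Nemirovskii [13], and uses a finite class of test sets, as in Yatracos [14]. Approximation of a set by thresholding its low-degree Walsh expansion comes from Linial, Mansour and Nisan [11]. Summation over level sets is the truncation method used for Sobolev inequalities [1]. The angle $\arcsin|1-2/p|$ is familiar from Markov semigroups [12], from the holomorphy of Ornstein–Uhlenbeck multipliers [4, 5], and from polynomial inequalities on the discrete cube [3].

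Section 2 describes the classes and the estimator, and states the theorems. Section 3 proves the upper bound, Section 4 the minimax lower bound, and Section 5 the results on linear estimators.

## 2 A dimension-free procedure for anisotropic conditions

### 2.1 Anisotropic Besov balls

Fix $p\in(1,\infty)$, an integer $l\ge1$ and $\kappa\in(0,1)$. Unless otherwise stated, a *constant* is a positive number depending only on $(p,l,\kappa)$. The constants $c,C$ may change from line to line. We write $|E|$ for Lebesgue measure.

Let $\Delta_yf=f(\cdot+y)-f$. The ball $B=B^{\mathbf s}_{\mathbf p,\infty}(1)$ consists of the measurable functions on $\mathbb R^d$ that vanish outside $\mathcal D$ and satisfy
$$\|\Delta^l_{he_i}f\|_{p_i}\le|h|^{s_i},\qquad h\in\mathbb R,\quad i=1,\dots,d.$$
Other radii follow by scaling. The minimax risk is
$$r_\varepsilon=\inf_{\tilde f}\sup_{f\in B}\big(E_f\|\tilde f-f\|^p_{L_p(\mathcal D)}\big)^{1/p}.$$

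Set
$$\sigma=1/\bar s,\qquad \gamma_i=\frac1{s_i}\Big(\frac p{p_i}-1\Big),\qquad \Gamma=\sum_i\gamma_i .$$
Then $pK=p-\Gamma$, $p\delta=2-\Gamma$ and $L=K+\sigma(\frac12-\frac1p)$. Our assumption is
$$\kappa\le s_i<l,\qquad 1\le p_i\le p\quad(i=1,\dots,d),\qquad K\ge\kappa,\qquad|\delta|\ge\kappa.\tag{A}$$

For $0<\varepsilon\le1$ define
$$\begin{aligned}
\nu&=1+\frac\sigma2, &\varphi_\varepsilon&=\varepsilon^{1/\nu} &&\text{if }\delta>0,\\
\nu&=\frac LK=1+\frac\sigma2+\frac{\sigma(\Gamma-2)}{2(p-\Gamma)}, &\varphi_\varepsilon&=\big(\varepsilon\sqrt{\log(e/\varepsilon)}\big)^{1/\nu} &&\text{if }\delta<0.
\end{aligned}$$
These are the rates of the introduction. If $\delta<0$, then $\frac12-\frac1p=(K-\delta)/2\ge\kappa$. Thus (A) gives, in both zones,
$$cd\le\sigma\le Cd,\qquad c\sigma\le\nu\le C\sigma,\qquad \varepsilon\le\varphi_\varepsilon^\nu\le\sqrt\varepsilon.\tag{1}$$

### 2.2 Construction of the estimator

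#### 2.2.1 Test sets

Let $(w_n)_{n\ge0}$ be the Walsh–Paley basis on $[0,1)$. The *depth* of $w_0$ is $0$, and that of $w_n$ is $k$ when $2^{k-1}\le n<2^k$. The depth of a tensor product is the sum of the depths of its factors.

Let $\mathcal V$ be the span of the Walsh functions on $[0,1)^d$ of depth at most $d$, and put
$$\mathcal S=\big\{\{v>1/2\}:v\in\mathcal V\big\}.$$
We have $\dim\mathcal V\le\binom{2d}d2^d\le8^d$. The elements of $\mathcal V$ are constant on each of $2^{d^2}$ dyadic cubes. Positivity sets of a vector space have VC dimension at most its dimension, so Sauer's lemma [2, Chapter 4] gives
$$\log\operatorname{card}\mathcal S\le8^d\log(2^{d^2}+1)\le C^d.\tag{2}$$

For an axis-parallel box $Q$, let $S_Q$ be the image of $S$ under the coordinatewise affine map of $[0,1)^d$ onto $Q$. For a set function $v$ put
$$T_Q(v)=\frac1{|Q|}\max_{S\in\mathcal S}|v(S_Q\cap\mathcal D)|.$$
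A function $u$ is identified with $E\mapsto\int_Eu$.

#### 2.2.2 Bandwidths

Three constants $\beta\in(0,1)$, $C_0\ge1$ and $C_1\ge1$ will be fixed in Section 3, in that order. Put
$$\eta=C_1\varphi_\varepsilon,\qquad A_j=2^j\eta,\qquad\tau=\kappa/2,\qquad Y=2C_0^p(16/\beta)^d\eta^{-\sigma}.$$

- If $\delta>0$, let $J\ge0$ be the least integer with $2^{(p-\Gamma)J/2}\ge Y$, and set $j_0=0$.
- If $\delta<0$, let $J\ge0$ be the least integer with $2^{(p-\Gamma)J}\ge Y$, and set $j_0=J$.

For $j\ge0$, let $H_i(j)$ be the largest integer power of 2 not exceeding
$$\eta^{1/s_i}\,2^{-\gamma_i(j+\tau|j-j_0|)}.$$
Let $\mathcal G_j$ be the regular grid of boxes in $\mathbb R^d$ with sides $\beta H_i(j)$. Their common volume satisfies
$$V_j\ge(\beta/2)^d\eta^\sigma\,2^{-\Gamma(j+\tau|j-j_0|)}.\tag{3}$$
Assumption (A) gives
$$\tau\Gamma\le\tfrac12\min\{p-\Gamma,\ |\Gamma-2|\}.\tag{4}$$
Hence the choice of $J$ ensures that
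$$C_0^p2^{-jp}\le\tfrac12\,8^{-d}V_j\qquad\text{for all }j\ge J.\tag{5}$$

#### 2.2.3 Estimation procedure

With $q_j=(p+1)(j+1)$, define the seminorm
$$\|v\|_*=\sum_{0\le j<J}\frac{8^{d+1}}{A_j}\Big(\sum_{Q\in\mathcal G_j}|Q|\,T_Q(v)^{q_j}\Big)^{1/q_j}.$$
It involves finitely many values of $v$, so $B$ contains a sequence that is dense for it. Let $\hat f$ be the first member of this sequence such that
$$\|X_\varepsilon-\hat f\|_*\le\inf_{g\in B}\|X_\varepsilon-g\|_*+1 .$$

### 2.3 Minimax risks over anisotropic Besov balls

#### 2.3.1 Upper bound

**Theorem 1.** *There is $C=C(p,l,\kappa)$ such that, for every $d\ge1$, all parameters satisfying (A), and every $\varepsilon\in(0,1]$,*
$$\sup_{f\in B}\big(E_f\|\hat f-f\|_p^p\big)^{1/p}\le C\varphi_\varepsilon .$$

#### 2.3.2 Lower bounds

**Theorem 2.** *There is $c=c(p,l,\kappa)>0$ such that $r_\varepsilon\ge c\varphi_\varepsilon$ under the hypotheses of Theorem 1.*

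Let $r_\varepsilon^{\rm lin}$ be the minimax risk among estimators of the form $\tilde f(x)=\int_{\mathcal D}k(x,t)X_\varepsilon(dt)$, with $k$ measurable and $k(x,\cdot)\in L_2$. We assume neither translation invariance nor a product structure.

**Theorem 3.** *Let $p_i=p$ and $\kappa\le s_i<l$ for all $i$, so that $\varphi_\varepsilon=\varepsilon^{2\bar s/(2\bar s+1)}$. Put $s=\min_is_i$ and $\theta=\arcsin|1-2/p|$.*

*(i) For every $d\ge1$,*
$$\liminf_{\varepsilon\to0}\ r^{\rm lin}_\varepsilon/\varphi_\varepsilon\ge c(p,l,\kappa)\,d^{s\theta/\pi}.$$

*(ii) If all $s_i$ equal $s$ and $s>2$, then for every $d\ge1$ and $\varepsilon\in(0,1]$,*
$$r^{\rm lin}_\varepsilon/\varphi_\varepsilon\le C(p,l,s)\,d^{s\theta/\pi}.$$

**Remarks.**

- Sparse parameters satisfying (A) exist in every dimension. Take $p=4$, $l=2$, all $s_i=1$, $p_1=1$, and $p_i=4$ for $i\ge2$. Then $K=-\delta=1/4$, and $r_\varepsilon$ lies between two numerical multiples of $(\varepsilon\sqrt{\log(e/\varepsilon)})^{1/(d+1)}$.
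- Let $d$ and the parameters vary with $\varepsilon$, subject to (A). By (1) and Theorems 1 and 2, uniformly consistent estimation is possible if and only if $d=o(\log\varepsilon^{-1})$.
- Unlike the procedure of [8], $\hat f$ is not adaptive. We do not determine how the risk of that procedure grows with $d$. Dimension-free adaptation is left open, as is the sharpness of Theorem 3(i) outside the range of (ii).

## 3 Proof of the upper bound

### 3.1 Embedding and approximation properties

Nikolskii's embedding theorem states that $B\subset L_p$ when all $p_i\le p$ and $K>0$; see [8, Proposition 1]. We use only this inclusion, and no bound on its norm.

Fix a real Schwartz function $g$ on $\mathbb R$ with integral 1 and Fourier transform supported in $[-1,1]$. Following Nikolskii's construction, also used in [8], set
$$P_{i,H}u(x)=\sum_{k=1}^l\binom lk(-1)^{k+1}\int g(y)\,u(x+kHye_i)\,dy .$$
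This is a convolution in the variable $x_i$, with spectrum in $|\omega_i|\le1/H$. Since $u-P_{i,H}u=(-1)^l\int g(y)\Delta^l_{Hye_i}u\,dy$, we have
$$\|u-P_{i,H}u\|_{p_i}\le CH^{s_i},\qquad u\in2B,\quad H>0.\tag{6}$$

Let $M_i$ be the one-dimensional Hardy–Littlewood maximal operator in $x_i$. Its norm on $L_p(\mathbb R^d)$ is bounded in terms of $p$ alone. If $x'=x+he_i$ with $|h|\le H$, the decay of $g'$ gives
$$|P_{i,H}u(x)-P_{i,H}u(x')|\le C\frac{|h|}HM_iu(x).\tag{7}$$

### 3.2 Level sets in one box

Let $\mathbb E_{i,k}$ average in the variable $x_i$ over the $2^k$ equal subintervals of the $i$th side of $Q$. For measurable $E\subset Q$ put
$$I_Q(E)=\frac1d\sum_{i=1}^d\sum_{k\ge0}\int_Q|1_E-\mathbb E_{i,k}1_E|^2 .$$
The factor $1/d$ is the source of the uniformity in Theorem 1.

**Lemma 1.** *Let $u$ be integrable and vanish outside $\mathcal D$. Let $y\ge A>0$, $N\ge1$ and $E=Q\cap\{u>y\}$. If $|E|\le\frac128^{-d}|Q|$ or $T_Q(u)\le\frac148^{-d}A$, then*
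$$|E|\le8N\,I_Q(E)+\frac2A\int_Q|u|1_{\{|u|>NA\}} .$$

*Proof.* Expand $1_E=\sum_wc_ww$ in the Walsh functions transported to $Q$. Parseval's identity gives
$$d\,I_Q(E)=|Q|\sum_w\operatorname{depth}(w)\,c_w^2 .$$
Let $v$ be the part of the expansion of depth at most $d$. Then $\int_Q|1_E-v|^2\le I_Q(E)$. The test set $S_Q=\{v>1/2\}$ therefore satisfies
$$|E\triangle S_Q|\le4I_Q(E).$$

Since $|c_w|\le|E|/|Q|$, we have $|v|\le8^d|E|/|Q|$. If $|E|\le\frac128^{-d}|Q|$, then $S_Q$ is empty, and the conclusion follows.

Otherwise the second hypothesis holds, and $\int_{S_Q}u\le\frac148^{-d}A|Q|\le A|E|/2$. On the other hand,
$$\int_{S_Q}u\ge A|E|-NA\,|E\triangle S_Q|-\int_Q|u|1_{\{|u|>NA\}} .$$
Comparing the two bounds proves the lemma. □

### 3.3 An inequality with averaged biases

Call a box $Q\in\mathcal G_j$ *bad* for $u$ if both
$$T_Q(u)>\tfrac148^{-d}A_j\qquad\text{and}\qquad|Q\cap\{|u|>A_j\}|>\tfrac128^{-d}|Q|.$$
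Let $b_j(u)$ be the total volume of the bad boxes in $\mathcal G_j$. Given $a\in(0,1)$, put $a_k=a(k+1)^{-2}$ and
$$\mu_{ijk}(u)=\big|\{|u-P_{i,\,2^{-k/2}H_i(j)}u|>a_kA_j\}\big| .$$

**Proposition 1.** *One can choose $a,\beta\in(0,1)$, depending only on $p$ and $l$, so that every $u\in L_p$ vanishing outside $\mathcal D$ satisfies*
$$\|u\|_p^p\le C\Big(\eta^p+\sum_{j\ge0}A_j^pb_j(u)+\frac1d\sum_{i=1}^d\sum_{j,k\ge0}A_j^p\mu_{ijk}(u)\Big).$$
*The constant does not depend on $\eta$ or on the bandwidths.*

*Proof.* We repeatedly use
$$\sum_{j\ge0}A_j^q1_{\{z>A_j\}}\le\frac{z^q}{1-2^{-q}},\qquad z\ge0,\ q>0.\tag{8}$$
With $m_j=|\{|u|>A_j\}|$ we have
$$\|u\|_p^p\le(2\eta)^p+4^p\sum_{j\ge0}A_j^pm_{j+1}.\tag{9}$$

Define a measure $\pi_{ijk}$ on pairs $(x,x')$ as follows. The point $x$ has Lebesgue measure, and $x'$ is obtained by resampling $x_i$ uniformly in its grid interval of length $2^{-k}\beta H_i(j)$. Both marginals are Lebesgue measure. For every measurable set $E$,
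$$\sum_{Q\in\mathcal G_j}I_Q(E\cap Q)=\frac1{2d}\sum_{i,k}\int|1_E(x)-1_E(x')|\,d\pi_{ijk}.\tag{10}$$

Take $E=\{u>y\}$ or $E=\{-u>y\}$, and average over $y\in[A_j,2A_j]$. The average of the integrand in (10) is at most
$$\min\Big\{1,\frac{|u(x)-u(x')|}{A_j}\Big\}\,1_{\{\max(|u(x)|,|u(x')|)>A_j\}}.\tag{11}$$
Apply (7) with $H=2^{-k/2}H_i(j)$. It shows that $|u(x)-u(x')|\le3a_kA_j$ unless one of the following occurs:

- $|u-P_{i,H}u|>a_kA_j$ at $x$ or at $x'$;
- $C\beta2^{-k/2}M_iu(x)>a_kA_j$.

Let $\lambda_{ijk}$ be the measure of the set of $x$ satisfying the second condition. The $\pi_{ijk}$-integral of (11) is then at most $6a_km_j+2\mu_{ijk}+\lambda_{ijk}$.

Apply Lemma 1 to $u$ and $-u$ in every box of $\mathcal G_j$ that is not bad, with $A=A_j$. Summing over the boxes and averaging over $y$ gives
$$m_{j+1}\le b_j+\frac{8N}d\sum_{i,k}\big(6a_km_j+2\mu_{ijk}+\lambda_{ijk}\big)+\frac4{A_j}\int|u|1_{\{|u|>NA_j\}}.\tag{12}$$

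By (8) and the maximal inequality,
$$\sum_jA_j^pm_j\le C\|u\|_p^p,\qquad \sum_jA_j^{p-1}\int|u|1_{\{|u|>NA_j\}}\le CN^{1-p}\|u\|_p^p,$$
$$\sum_{j,k}A_j^p\lambda_{ijk}\le C\sum_k\Big(\frac{\beta2^{-k/2}}{a_k}\Big)^p\|u\|_p^p\le C(\beta/a)^p\|u\|_p^p .$$
Inserting (12) into (9), we obtain the announced inequality with the additional term
$$C\big(N^{1-p}+Na+N(\beta/a)^p\big)\|u\|_p^p,$$
in which $C$ does not depend on $N,a,\beta$. Choose $N$ large, then $a$ small, then $\beta$ small, so that this term is at most $\|u\|_p^p/2$. It can then be absorbed into the left side. □

From now on $a$ and $\beta$ are fixed.

**Lemma 2.** *For $u\in2B$ and every $i$, we have $\sum_{j,k}A_j^p\mu_{ijk}(u)\le C\eta^p$, with $C$ independent of $\eta$ and $j_0$.*

*Proof.* The difference $p-p_i$ may be arbitrarily small, so the levels sharing a bandwidth must be summed together. Group the indices $j$ according to the integer $n=\log_2(H_i(j)/H_i(j_0))$. In the group labelled $n$ we have $|n|\le2\gamma_i|j-j_0|+1$. Since $\gamma_is_ip_i=p-p_i$ and $s_ip_i\ge\kappa$,
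$$A_j^{p-p_i}H_i(j)^{s_ip_i}\le\eta^p\,2^{-\tau s_ip_i\gamma_i|j-j_0|}\le C\eta^p\,2^{-\tau\kappa|n|/2}.$$

Fix $k$ and a group, with common bandwidth $H$. The function $R=u-P_{i,2^{-k/2}H}u$ is the same throughout the group. By (8) with $q=p_i\ge1$, and by (6),
$$\sum_{j\text{ in the group}}A_j^p\mu_{ijk}\le2a_k^{-p_i}\|R\|_{p_i}^{p_i}\sup_{j\text{ in the group}}A_j^{p-p_i}\le C\eta^p(k+1)^{2p}\,2^{-\kappa k/2}\,2^{-\tau\kappa|n|/2}.$$
Sum over $k\ge0$ and $n\in\mathbb Z$. □

Proposition 1 and Lemma 2 provide a constant $C_0\ge1$, independent of $\eta$ and $j_0$, such that
$$u\in2B,\quad\sum_j2^{jp}b_j(u)\le1\quad\Longrightarrow\quad\|u\|_p<C_0\eta.\tag{13}$$
This is the constant $C_0$ of Section 2.2.2.

**Proposition 2.** *Every $u\in2B$ satisfies $\|u\|_p\le C_0\eta\max\{1,\|u\|_*\}$.*

*Proof.* Suppose not. Then $v=C_0\eta\,u/\|u\|_p$ belongs to $2B$, with $\|v\|_p=C_0\eta$ and $\|v\|_*\le1$.

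For $j<J$, Markov's inequality and the definition of $\|\cdot\|_*$ give $b_j(v)\le2^{-q_j}$. For $j\ge J$ we have $|\{|v|>A_j\}|\le C_0^p2^{-jp}$, so $b_j(v)=0$ by (5). Thus $\sum_j2^{jp}b_j(v)\le1$, contradicting (13). □

### 3.4 Proof of Theorem 1

We have $\hat f-f\in2B$ and $\|\hat f-f\|_*\le1+2\varepsilon\|W\|_*$. By Proposition 2,
$$\|\hat f-f\|_p\le C_0\eta\,(1+2\varepsilon\|W\|_*).\tag{14}$$

The maximum modulus of $n$ centred Gaussian variables with variances at most $v^2$ has $L_q$ norm at most $Cv\sqrt{q+\log n}$. For $T_Q(W)$ we can take $v^2=|Q\cap\mathcal D|/V_j^2$. Moreover, $q_j\ge2$ implies
$$\sum_{Q\in\mathcal G_j}V_j\big(|Q\cap\mathcal D|/V_j\big)^{q_j/2}\le1 .$$
Using $q_j\ge p$, Minkowski's inequality, (2) and (3), we obtain
$$(E\|W\|_*^p)^{1/p}\le C^d\sum_{j<J}\frac{\sqrt{j+1}}{A_j\sqrt{V_j}}\le C^d\eta^{-1-\sigma/2}\sum_{j<J}\sqrt{j+1}\;2^{[(\Gamma-2)j+\tau\Gamma|j-j_0|]/2}.$$

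In the dense zone, (4) shows that the last sum is bounded by a constant.

In the sparse zone the sum is empty if $J=0$. Otherwise $2^{(p-\Gamma)J}\le2^pY$, and by (4) the sum is at most
$$C\sqrt J\,2^{(\Gamma-2)J/2}\le C^d\sqrt J\;\eta^{-\sigma(\Gamma-2)/(2(p-\Gamma))}.$$
Since $\eta\ge\varphi_\varepsilon$, (1) gives $\eta^{-\sigma}\le\varepsilon^{-C}$. Hence $J\le Cd\log(e/\varepsilon)$.

In both zones we have proved
$$\varepsilon\,(E\|W\|_*^p)^{1/p}\le C^d(\varphi_\varepsilon/\eta)^\nu=C^dC_1^{-\nu},$$
with $C$ independent of $C_1$. As $\nu\ge cd$, a sufficiently large constant $C_1$ makes the right side at most 1 for every $d$. The theorem follows from (14). □

## 4 Proof of Theorem 2

We use the classical families of alternatives, normalised so that no exponential factor enters the risk.

Fix $\psi\in C_c^\infty(0,1)$ with $\|\psi\|_p=1$. For a box $Q$ with corner $z$, sides $h_i$ and volume $V$, put $\psi_Q(x)=\prod_i\psi((x_i-z_i)/h_i)$. Then
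$$\|\psi_Q\|_p=V^{1/p},\qquad\|\psi_Q\|_2\le C^d\sqrt V .$$
Let $F$ be a signed sum of these functions over $n$ disjoint translates of $Q$. Since $\|\psi\|_{p_i}\le1$,
$$\|\Delta^l_{he_i}F\|_{p_i}\le\min\{2^l\|F\|_{p_i},\ |h|^l\|\partial_i^lF\|_{p_i}\}\le c_0^{-1}(nV)^{1/p_i}|h/h_i|^{s_i}\tag{15}$$
for a constant $c_0\le1$. In this section $\eta=c_1\varphi_\varepsilon$, where $c_1\le4^{-l}$ is a small constant.

### 4.1 Dense zone

Partition $\mathcal D$ into boxes with sides $h_i=1/\lfloor\eta^{-1/s_i}\rfloor\in[\eta^{1/s_i},2\eta^{1/s_i}]$. By (15), all the functions $c_0\eta\sum_Q\xi_Q\psi_Q$ with $\xi_Q=\pm1$ belong to $B$. By (1), a small constant $c_1$ ensures that, for every $d$,
$$\|c_0\eta\psi_Q\|_2\le C^d\eta^\nu=C^dc_1^\nu\varepsilon\le\varepsilon .$$

Give the signs independent uniform laws. Any estimate of $\xi_Q$ is then wrong with probability at least $\Phi(-1)$, where $\Phi$ is the standard normal distribution function. Given $\tilde f$, estimate $\xi_Q$ by the sign that gives the better fit in $L_p(Q)$. A wrong sign implies $\int_Q|\tilde f-f|^p\ge(c_0\eta)^p|Q|$. Summing over $Q$ yields $r_\varepsilon^p\ge\Phi(-1)(c_0\eta)^p$.

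### 4.2 Sparse zone

Put $V=\eta^{\sigma/K}$ and $h_i=\eta^{1/s_i}V^{\gamma_i/p}$. Then $\prod_ih_i=V$ and $h_i\le1/4$. Thus $\mathcal D$ contains $n=\prod_i\lfloor1/h_i\rfloor\ge V^{-1/2}$ disjoint boxes with these sides. By (1),
$$\log n\ge c\,\nu\log(1/\eta)\ge c\log(e/\varepsilon).$$

Since $h_i^{s_i}=\eta V^{1/p_i-1/p}$, inequality (15) shows that $f_Q=c_0\eta V^{-1/p}\psi_Q$ belongs to $B$. We have $\|f_Q\|_p=c_0\eta$ and, for a small constant $c_1$,
$$\|f_Q\|_2^2\le C^d\eta^{2\nu}=C^dc_1^{2\nu}\varepsilon^2\log(e/\varepsilon)\le\varepsilon^2\log n .$$

We conclude with the mixture argument of [8, Section 4.1]. Let $Z$ be the average of the likelihood ratios of the $f_Q$ with respect to $0$. The supports are disjoint, so
$$E_0(Z-1)^2=\frac{e^{\|f_Q\|_2^2/\varepsilon^2}-1}n\le1,\qquad E_0\min(1,Z)=1-\tfrac12E_0|Z-1|\ge\tfrac12 .$$
For any estimator, put $T=\|\tilde f\|_p/(c_0\eta)$. Then
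$$2\sup_{f\in B}E_f\|\tilde f-f\|_p^p\ge(c_0\eta)^pE_0\big[T^p+Z|1-T|^p\big]\ge2^{-p}(c_0\eta)^p .$$
This proves Theorem 2. □

## 5 Proof of Theorem 3

For $p=2$, part (i) follows from Theorem 2. We therefore assume $p\ne2$ in Sections 5.1 and 5.2.

### 5.1 Reduction to a convolution

Write
$$[g]=\max_i\sup_{h\ne0}|h|^{-s_i}\|\Delta^l_{he_i}g\|_p,\qquad G\star g(v)=\int G(z)g(v+z)\,dz .$$

**Lemma 3.** *If $R>\liminf_{\varepsilon\to0}r^{\rm lin}_\varepsilon/\varphi_\varepsilon$, there is $G\in L_2(\mathbb R^d)$ such that*
$$\|G\|_2\le2^{d+1}R,\qquad\|G\star g-g\|_p\le4R\,[g]$$
*for every complex Schwartz function $g$.*

*Proof.* Along a sequence $\varepsilon\to0$, take linear estimators with risk at most $R\varphi_\varepsilon$. Extend their kernels $k$ by zero. The risk at $f=0$ gives $\varepsilon\int_{\mathcal D}\|k(x,\cdot)\|_2\,dx\le2R\varphi_\varepsilon$. Set
$$\mathcal D'=[\tfrac14,\tfrac34]^d,\qquad\mathcal C=[-\tfrac1{8d},\tfrac1{8d}]^d,\qquad G_\varepsilon(z)=2^d\int_{\mathcal D'}k(x,x+z)\,dx .$$
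Then $\|G_\varepsilon\|_2\le2^{d+1}R\varphi_\varepsilon/\varepsilon$.

Let $g$ be real, smooth and supported in $\mathcal C$. For $y\in\mathcal D'+\mathcal C$, the translate $g(\cdot-y)$ is supported in $\mathcal D$. By Jensen's inequality and linearity, the bias $\mathsf b_y$ of the estimator at this translate satisfies $\|\mathsf b_y\|_{L_p(\mathcal D)}\le R\varphi_\varepsilon[g]$. For $v\in\mathcal C$,
$$G_\varepsilon\star g(v)-g(v)=2^d\int_{\mathcal D'}\mathsf b_{x-v}(x)\,dx .$$
Since $2^d|\mathcal D'+\mathcal C|=(1+\frac1{2d})^d<2$, Jensen's inequality and Fubini's theorem give
$$\|G_\varepsilon\star g-g\|_{L_p(\mathcal C)}\le2R\varphi_\varepsilon[g].$$

Now rescale coordinate $i$ by $h_i=\varphi_\varepsilon^{1/s_i}$, and put $\widetilde G_\varepsilon(z)=\varphi_\varepsilon^\sigma G_\varepsilon(h_1z_1,\dots,h_dz_d)$. As $\varepsilon=\varphi_\varepsilon^{1+\sigma/2}$, we obtain
$$\|\widetilde G_\varepsilon\|_2\le2^{d+1}R,\qquad\|\widetilde G_\varepsilon\star g-g\|_{L_p(\mathcal C_\varepsilon)}\le2R[g]$$
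for real smooth $g$ supported in the rescaled box $\mathcal C_\varepsilon$. These boxes exhaust $\mathbb R^d$.

Let $G$ be a weak $L_2$ limit of a subsequence. Fatou's lemma gives $\|G\star g-g\|_p\le2R[g]$ for real $g\in C_c^\infty$. Approximation in the Schwartz space and Fatou's lemma extend this to real Schwartz functions. Finally, separate real and imaginary parts. □

### 5.2 Lower bound

Take $R$ and $G$ as in Lemma 3. The function
$$F(\zeta)=\int G(z)\,e^{-\zeta|z|^2}dz$$
is holomorphic for $\operatorname{Re}\zeta>0$. We show that, in the sector $|\arg\zeta|\le\theta$, it is exponentially small on an arc of fixed radius and close to 1 near the origin.

**On an arc.** By Cauchy–Schwarz, $|F(\zeta)|\le2^{d+1}R\,(\pi/(2\operatorname{Re}\zeta))^{d/4}$. Since $\theta<\pi/2$, there is $\rho=\rho(p)\ge1$ such that
$$|F(\zeta)|\le Re^{-d}\qquad\text{for }|\zeta|=\rho,\ |\arg\zeta|\le\theta.\tag{16}$$

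**Inside the sector.** Let $p'=p/(p-1)$. For $r>0$ and real $y$ with $|y|\le(pp')^{-1/2}$, put
$$a=\frac1p+\mathrm iy,\qquad b=\frac1{p'}-\mathrm iy,\qquad g(x)=e^{-ra|x|^2},\qquad w(x)=e^{-rb|x|^2}.$$
Then $gw=|g|^p=|w|^{p'}=e^{-r|x|^2}$. Hölder's inequality is thus an equality for this pair, in every dimension:
$$\int gw=\|g\|_p\|w\|_{p'}=(\pi/r)^{d/2}.$$
Since $a+b=1$, we also have $\int w(v)g(v+z)\,dv=(\pi/r)^{d/2}e^{-rab|z|^2}$. Integrating $G\star g-g$ against $w$ and using Lemma 3, we get
$$|F(rab)-1|\le4R\,[g]/\|g\|_p .$$
The function $g$ is a tensor product, so the last ratio reduces to one-dimensional quantities:
$$\|\Delta^l_{he_i}g\|_p\le C\min\{1,(|h|\sqrt r)^l\}\,\|g\|_p,\qquad\text{hence}\qquad[g]/\|g\|_p\le C\max_ir^{s_i/2}.$$

Next,
$$ab=\frac1{pp'}+y^2+\mathrm iy\Big(1-\frac2p\Big).$$
At $y=\pm(pp')^{-1/2}$ this number has modulus $(pp')^{-1/2}$, so the sine of its argument is $\pm(1-2/p)$. By continuity, every $\zeta\ne0$ with $|\arg\zeta|\le\theta$ can be written as $rab$, with $r\le pp'|\zeta|$. Consequently, for a constant $C_2\ge1$,
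$$|F(\zeta)-1|\le C_2R|\zeta|^{s/2}\qquad\text{for }0<|\zeta|\le\rho,\ |\arg\zeta|\le\theta.\tag{17}$$

**The maximum principle.** Put $\zeta_0=(2C_2R)^{-2/s}$. If $\zeta_0\ge\rho$, then (16) and (17) at $\zeta=\rho$ give $R\ge e^d/2$, which suffices.

Otherwise let $\alpha=\pi/(2\theta)$ and consider
$$\Psi(\zeta)=F(\zeta)\,(1+\zeta/\zeta_0)^{-s/2}\exp\big(d(\zeta/\rho)^\alpha\big).$$
By (17), this function extends continuously to the closed truncated sector. Note that $|1+\zeta/\zeta_0|\ge\max\{1,|\zeta|/\zeta_0\}$ there.

On the two straight sides the exponential has modulus 1, so (17) gives $|\Psi|\le3/2$. On the arc, (16) gives $|\Psi|\le R(\zeta_0/\rho)^{s/2}\le1$. Therefore $|\Psi(\zeta_0)|\le3/2$. But $|F(\zeta_0)|\ge1/2$ by (17), so
$$d\,(\zeta_0/\rho)^\alpha\le\log(3\cdot2^{s/2}).$$
This gives $R\ge c\,d^{s/(2\alpha)}=c\,d^{s\theta/\pi}$, and proves (i). □

### 5.3 Sharpness

Let all $s_i$ equal $s>2$. Constants may now depend on $s$. For $H>0$ put
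$$t=H^2/d,\qquad\mathcal A=-t\sum_i\partial_i^2,\qquad U=\mathcal A(I+\mathcal A)^{-1}.$$
The resolvent $(I+\mathcal A)^{-1}$ is convolution with a probability measure, so $\|U\|_{p\to p}\le2$.

**Lemma 4.** *Every $f\in B$ satisfies $\|U^lf\|_p\le CH^s$.*

*Proof.* Let $U_0=-t(I+\mathcal A)^{-1}\sum_i\partial_i^2P_{i,H}$. It commutes with $U$, and its norm is at most $Ctd/H^2=C$. By (6) and Bernstein's inequality,
$$\|\partial_i^2(f-P_{i,H}f)\|_p\le\sum_{n\ge0}\|\partial_i^2(P_{i,2^{-n-1}H}-P_{i,2^{-n}H})f\|_p\le CH^{s-2},$$
where we used $s>2$. Hence $\|(U-U_0)f\|_p\le CH^s$. Factoring $U^l-U_0^l$ gives $\|(U^l-U_0^l)f\|_p\le CH^s$.

For indices $i_1,\dots,i_l$, not necessarily distinct, put $\partial=\prod_k\partial_{i_k}^2$ and $P_H=\prod_kP_{i_k,H}$. By (6), $\|f-P_Hf\|_p\le CH^s$ for all $H>0$. Bernstein's inequality then gives
$$\|\partial(P_H-P_{2H})f\|_p\le CH^{s-2l}.$$
Sum this over the bandwidths $2^nH$, $n\ge0$. Since $2l>s$ and $\|\partial P_{2^nH}f\|_p\to0$, we get $\|\partial P_Hf\|_p\le CH^{s-2l}$. Expanding $U_0^l$ into $d^l$ terms yields
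$$\|U_0^lf\|_p\le C(td)^lH^{s-2l}=CH^s.\qquad□$$

**Lemma 5.** *There is a function $m$ on $[0,\infty)$ such that $\|f-m(\mathcal A)f\|_p\le C\|U^lf\|_p$ for $f\in L_p$, and*
$$0\le m(\lambda)\le l\exp\big(d-d^{1-2\theta/\pi}\lambda\big).\tag{18}$$

*Proof.* For $p=2$, take $m=1_{[0,1]}$ and use Plancherel's identity.

For $p\ne2$, let $\alpha=\pi/(2\theta)>1$ and
$$m_0(\lambda)=(1+\lambda)^{-2}e^{1-(1+\lambda)^\alpha},\qquad m=1-(1-m_0)^l .$$
Then $0\le m\le le^{-\lambda^\alpha}$, and (18) follows from $\lambda^\alpha\ge d^{1-1/\alpha}\lambda-d$. Moreover,
$$1-m_0(\lambda)=\frac\lambda{1+\lambda}\Big(1+\frac1{1+\lambda}+m_1(\lambda)\Big),\qquad m_1(\lambda)=\frac{1-e^{1-(1+\lambda)^\alpha}}{\lambda(1+\lambda)}.$$
It remains to bound $m_1(\mathcal A)$ on $L_p$ independently of $d$ and $t$.

We use the theorem of Liskevich and Perelmuter [12]: a symmetric sub-Markovian semigroup extends to a holomorphic contraction semigroup on $L_p$ in the sector $|\arg z|<\pi/2-\theta$. By continuity, $\|e^{-z\mathcal A}\|_{p\to p}\le1$ on the closed sector.

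Let $\Omega=-\frac12+\{|\arg z|\le\theta\}$. On $\Omega$ we have $\operatorname{Re}(1+z)^\alpha\ge0$. Thus $m_1$ is holomorphic near $\Omega$, with a removable singularity at $0$, and is $O(|z|^{-2})$ at infinity in $\Omega$.

For $z=-\frac12+re^{\pm\mathrm i\theta}\in\partial\Omega$, put $\chi=e^{\pm\mathrm i(\pi/2-\theta)}$. Then $\operatorname{Re}(\chi z)=-\frac12\sin\theta$, and
$$(\mathcal A-z)^{-1}=\chi\int_0^\infty e^{y\chi z}e^{-y\chi\mathcal A}\,dy$$
has norm at most $2/\sin\theta$. Cauchy's formula, applied to the Fourier multipliers, gives
$$\|m_1(\mathcal A)\|_{p\to p}\le\frac1{\pi\sin\theta}\int_{\partial\Omega}|m_1(z)|\,|dz|\le C.\qquad□$$

Let $k$ be the real function whose Fourier transform is $m(t|\omega|^2)$, and take $\tilde f(x)=\int_{\mathcal D}k(x-y)X_\varepsilon(dy)$. By Lemmas 4 and 5, its bias has $L_p$ norm at most $CH^s$. By (18) and Plancherel's identity,
$$\|k\|_2^2\le\big(C_3\,d^{\theta/\pi}/H\big)^d$$
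for a constant $C_3$.

Choose $H=C_3d^{\theta/\pi}\varphi_\varepsilon^{1/s}$. The stochastic part of the risk is then at most $C\varepsilon\|k\|_2\le C\varepsilon\varphi_\varepsilon^{-\sigma/2}=C\varphi_\varepsilon$, and the bias is at most $Cd^{s\theta/\pi}\varphi_\varepsilon$. This proves (ii). □
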